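**A Short Proof of the Variance Formula for Concomitants of Order Statistics, under Continuity and Domination Conditions**

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of Hesterberg's formula for the asymptotic variance of the concomitants estimate of a distribution function. The proof moves a single observation and applies the Efron–Stein inequality. It uses no Taylor expansions, moments of order statistics, or Riemann sums. We assume a continuity condition and a domination condition on the conditional distribution of the residual. These are absent from the original statement, but follow from the regularity used tacitly in the original proof. Two counterexamples show that the statement is false as printed, and that neither condition can be deleted.

2020 *Mathematics Subject Classification: 65C05, 62G30*

**Keywords:** Concomitants of Order Statistics, Variance Reduction, Efron–Stein Inequality

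## 1. Introduction

This note concerns Monte Carlo estimation of the distribution function of an output

$$Y = S(X) + \epsilon, \tag{1.1}$$

where $S$ is a given measurable function, the real covariate $X$ has a known distribution function $F_X$, and the residual $\epsilon$ may depend on $X$. The method of concomitants keeps the simulated residuals, but moves each simulated covariate to the quantile of $F_X$ that matches its rank. The theorem of Hesterberg (n.d., equation (3.4)) expresses the asymptotic variance of the resulting estimate as a sum of two integrals. Under a continuity condition and a domination condition, we derive both integrals from one fact: the quantile assigned to an observation converges to that observation.

We state the theorem and discuss earlier work in Section 2. In Section 3 we show that the two conditions cover the setting of the original proof, and that the formula can fail without either of them. The appendix contains the whole proof, and does not depend on Section 3.

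## 2. Concomitants of Order Statistics

We first define the estimate (David 1973, Do and Hall 1992, Hesterberg n.d.), then give its variance, and finally compare methods of proof.

Let $(X_i,\epsilon_i)$, $i\ge1$, be independent copies of $(X,\epsilon)$. Write $X_{(1)}\le\cdots\le X_{(n)}$ for the ordered values of $X_1,\ldots,X_n$. Put $\xi_k = F_X^{-1}((k-.5)/n)$, and let $X_i^*=\xi_k$ when $X_i$ has rank $k$. The estimate at a fixed point $a$ is

$$\hat F_Y(a) = n^{-1}\sum_{i=1}^n I\big(S(X_i^*)+\epsilon_i\le a\big). \tag{2.1}$$

Let $Q(b|x)=P(\epsilon\le b\,|\,X=x)$ and $Q_{01}(b|x)=\frac{\partial}{\partial x}Q(b|x)$. We abbreviate

$$q(s,x)=Q(a-S(s)|x),\qquad v(s,x)=q(s,x)\big(1-q(s,x)\big),\qquad g(s,x)=Q_{01}(a-S(s)|x).$$

Thus $q(s,x)$ is the probability that an observation with covariate $x$ is counted in (2.1) once the covariate has been moved to $s$, and $g=\partial q/\partial x$.

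**Theorem**

Let $X$ have a density $f_X$ whose support is an interval with interior $J$, and let $Q(b|x)$ be continuously differentiable in $x\in J$ for each $b$. Fix $c\in J$, and assume:

**(C)** For almost every $x\in J$, the functions $v(s,x)$ and $g(s,x)$ are continuous in $s$ at $s=x$.

**(D)** There is a locally integrable $m$ such that $|g(s,x)|\le m(x)$ for all $s,x\in J$, and $H(x)=\int_c^x m(t)\,dt$ satisfies $\mathrm E[H(X)^2]<\infty$.

Then

$$\lim_{n\to\infty} n\mathrm{Var}(\hat F_Y(a)) = \int v(x,x)f_X(x)\,dx+2\iint_{x_1<x_2} g(x_1,x_1)\,g(x_2,x_2)\,F_X(x_1)\big(1-F_X(x_2)\big)\,dx_1dx_2, \tag{2.2}$$

where all variables range over $J$ and both integrals converge absolutely.

Formula (2.2) is Hesterberg's (3.4). His stated hypotheses are a joint density for $(X,\epsilon)$, convex support for $X$, and two derivatives of $Q$ in $x$. We need neither the joint density nor the second derivative. The interval $J$ may be unbounded, and $f_X$ need not be continuous or bounded away from zero.

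The single integral is the variance contributed by the residuals once the covariates are fixed. The double integral is the variance of $G(X)$, where

$$G(x)=\int_c^x g(t,t)\,dt. \tag{2.3}$$

It arises because moving one covariate from $c$ to $x$ changes the conditional mean of $n\hat F_Y(a)$ by nearly $G(x)$.

Like Hesterberg, we start by conditioning on the covariates. He then transforms to bounded support, makes two Taylor expansions about the $\xi_k$, substitutes approximate means and covariances of the order statistics, and takes limits of single and double Riemann sums. A complete argument along those lines must control the errors over all ranks, including the extreme ones. We replace these steps with the exact identity (A.3) and dominated convergence. Hesterberg reports that Do and Hall (1992) reach a different expression for the variance by other means; we know their paper only through his account.

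The tools we use are standard. Mean-square approximation of rank and order statistics by sums of independent terms is the method of Hájek (1968) and Stigler (1969, 1974), and (D) plays the role of Stigler's finite second moment. Yang (1981) and Gribkova and Zitikis (2017) obtain similar two-term variances for weighted sums of concomitants. The closest precedent we know for our plan is Lin and Han (2022), who study Chatterjee's rank correlation by conditioning on the covariates and applying the inequality of Efron and Stein (1981) to a remainder. The last step of the proof is the covariance identity of Hoeffding (1940).

## 3. The Regularity Conditions

We check first that (C) and (D) hold in the setting of the original proof, and then give the counterexamples.

Hesterberg makes $J$ bounded by a smooth increasing change of the covariate, which alters neither side of (2.2). He then takes the Taylor remainders to be $O((X_{(k)}-\xi_k)^2)$ with one constant for all $k$ and $n$, and replaces sums over the $\xi_k$ by integrals. The regularity behind these steps is that, in the new coordinate,

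$$J \text{ is bounded},\qquad |\partial^2 q/\partial x^2|\le K \text{ on } J\times J,\qquad v(x,x)\text{ and }g(x,x)\text{ are Riemann integrable}. \tag{3.1}$$

Assume (3.1). Since $0\le q\le1$, the mean value theorem gives, for each $s$, a point $x$ with $|g(s,x)|\le 2/|J|$. Hence $|g|\le 2/|J|+K|J|$ everywhere, and (D) holds with this constant as $m$. Moreover,

$$|v(s,x)-v(s,s)|\le m|s-x|,\qquad |g(s,x)-g(s,s)|\le K|s-x|.$$

So the continuity required in (C) holds at every $x$ where the functions $t\mapsto v(t,t)$ and $t\mapsto g(t,t)$ are continuous. By Riemann integrability this is almost every $x$. The theorem therefore includes the setting (3.1).

### 3.1 Two Counterexamples

Both examples satisfy all of Hesterberg's stated hypotheses.

*Condition (C) cannot be deleted.* Let $X\sim U(0,1)$ and $\epsilon\sim N(0,1)$ be independent, let $S$ be the indicator of the rationals, and let $a=0$. Then (D) holds with $m=0$, and the right side of (2.2) is $1/4$. But every $\xi_k$ is rational, so $n\hat F_Y(0)$ is binomial with success probability $p=P(\epsilon\le-1)$. Thus $n\mathrm{Var}(\hat F_Y(0))=p(1-p)<1/4$ for every $n$.

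*Condition (D) cannot be deleted, even for smooth $S$ and $Q$.* Let $P(X>x)=x^{-\alpha}$ for $x>1$. Let $Y$ be independent of $X$, with a smooth density $\rho$ supported in $[1,2]$. Take $S(x)=x$, $\epsilon=Y-X$ and $a=0$. Then $q(s,x)=F_Y(x-s)$ and $g(s,x)=\rho(x-s)$, so (C) holds and the right side of (2.2) is zero. If $\alpha>2$, then (D) holds with $m=\max\rho$. We show that (2.2) fails whenever $0<\alpha\le2$, so (D) is sharp in this family.

Take $M$ and $x^*$ as in the appendix, and put $\varphi_n(x)=\mathrm E[M(x)]$. Identities (A.2) and (A.3) do not use (D). The centered variables $\varphi_n(X_i)=\mathrm E[M|X_i]$ are projections of $M-\mathrm E[M]$ onto mutually orthogonal subspaces, so

$$n\mathrm{Var}(\hat F_Y(0))\ge n^{-1}\mathrm{Var}(M)\ge \mathrm{Var}(\varphi_n(X)).$$

By (A.3), $\varphi_n$ is an indefinite integral of $\mathrm E[\rho(x-x^*)]$, and so is nondecreasing.

Let $r=n^{1/(2+\alpha)}$, fix $t\in[1,2]$, and put $x=tr$ and $\lambda=nx^{-\alpha}=r^2t^{-\alpha}$. The number $N$ of $X_2,\ldots,X_n$ exceeding $x$ is binomial, and $Z_n=(N+.5-\lambda)/\sqrt\lambda$ converges in distribution to a standard normal $Z$. Since $x^*=(n/(N+.5))^{1/\alpha}$,

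$$x-x^*=x\Big(1-\big(1+Z_n/\sqrt\lambda\big)^{-1/\alpha}\Big)\ \to\ \alpha^{-1}t^{1+\alpha/2}Z$$

in distribution. Thus $\mathrm E[\rho(x-x^*)]$ has a positive limit for each $t$. By Fatou's lemma there is a $\kappa>0$ such that $\varphi_n(2r)-\varphi_n(r)\ge\kappa r$ for all large $n$. Therefore

$$\mathrm{Var}(\varphi_n(X))\ \ge\ P(X\le r)\,P(X\ge 2r)\,\kappa^2r^2=\kappa^2\,2^{-\alpha}(1-r^{-\alpha})\,r^{2-\alpha}.$$

This stays away from zero if $\alpha=2$, and tends to infinity if $\alpha<2$.

## Appendix: Proof of Theorem (2.2)

For $x\in J$, let

$$x^*=F_X^{-1}\Big(\frac{.5+\#\{2\le j\le n: X_j<x\}}{n}\Big)$$

be the quantile that the first observation receives when $X_1=x$. Since the support is an interval, $F_X$ maps $J$ homeomorphically onto $(0,1)$. By the Glivenko–Cantelli theorem, with probability one,

$$x^*\to x\quad\text{as } n\to\infty,\ \text{ for all }x\in J. \tag{A.1}$$

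Given the covariates, the indicators in (2.1) are independent, with means $q(X_i^*,X_i)$. The conditional variance formula and symmetry give

$$n\mathrm{Var}(\hat F_Y(a))=\mathrm E[v(X_1^*,X_1)]+n^{-1}\mathrm{Var}(M),\qquad M=\sum_{k=1}^n q(\xi_k,X_{(k)}). \tag{A.2}$$

By (A.1), (C) and bounded convergence, the first term tends to $\mathrm E[v(X,X)]$, the single integral in (2.2).

For the second term, hold $X_2,\ldots,X_n$ fixed and write $M(x)$ for the value of $M$ when $X_1=x$. The order statistics are continuous in $x$, so $M(x)$ is continuous, even where $x$ passes another observation. Between those finitely many points only one summand varies, and its derivative is $g(x^*,x)$. Hence

$$M(y)-M(c)=\int_c^{y} g(x^*,x)\,dx,\qquad y\in J. \tag{A.3}$$

We now use the Efron–Stein inequality. If $R$ is a symmetric function of $X_1,\ldots,X_n$ and $R'$ is a function of $X_2,\ldots,X_n$, both square integrable, then

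$$\mathrm{Var}(R)\le n\,\mathrm E[(R-R')^2].$$

(To see this, let $\mathrm E_i$ average over $X_i$ alone. Then $R-\mathrm E[R]$ is the sum of the $n$ orthogonal martingale differences $\mathrm E[R-\mathrm E_iR\,|\,X_1,\ldots,X_i]$. Each has second moment at most $\mathrm E[(R-\mathrm E_iR)^2]=\mathrm E[(R-\mathrm E_1R)^2]\le\mathrm E[(R-R')^2]$.)

Take $R=M-\sum_{i=1}^nG(X_i)$, with $G$ as in (2.3), and let $R'$ be its value when $X_1$ is replaced by $c$. Both are square integrable because $|G|\le|H|$. By (A.3),

$$n^{-1}\mathrm{Var}(R)\le \mathrm E\bigg[\Big(\int_c^{X_1}\big(g(x^*,x)-g(x,x)\big)\,dx\Big)^2\bigg]\to0.$$

The limit is dominated convergence, used twice. With probability one the integrand tends to zero almost everywhere, by (A.1) and (C), and its absolute value is at most $2m(x)$. So the inner integral tends to zero with probability one. Its square is at most $4H(X_1)^2$, which is integrable by (D).

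The standard deviations of $M$ and $\sum_i G(X_i)$ therefore differ by $o(\sqrt n)$, and

$$n^{-1}\mathrm{Var}(M)\to\mathrm{Var}(G(X)).$$

Finally, write

$$G(X)=\int_J g(x,x)\big(I(c\le x)-I(X\le x)\big)\,dx.$$

The integral of the absolute value is at most $|H(X)|$, which is square integrable, so Fubini's theorem lets us take covariances under the integral signs. For $x_1<x_2$, the covariance of $I(X\le x_1)$ and $I(X\le x_2)$ is $F_X(x_1)(1-F_X(x_2))$. Thus $\mathrm{Var}(G(X))$ equals the second term of (2.2), which converges absolutely. ∎

## References

David, H. A. (1973) "Concomitants of Order Statistics," *Bulletin of the International Statistical Institute* **45**, 295-300.

Do, K. and Hall, P. (1992) "Distribution Estimation using Concomitants of Order Statistics, with Application to Monte Carlo Simulation for the Bootstrap," *Journal of the Royal Statistical Society, Series B* **54**, 595-607.

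Efron, B. and Stein, C. (1981) "The Jackknife Estimate of Variance," *Annals of Statistics* **9**, 586-596.

Gribkova, N. and Zitikis, R. (2017) "Weighted Allocations, their Concomitant-Based Estimators, and Asymptotics," arXiv:1710.03305.

Hájek, J. (1968) "Asymptotic Normality of Simple Linear Rank Statistics under Alternatives," *Annals of Mathematical Statistics* **39**, 325-346.

Hesterberg, T. (n.d.) "Multivariate Extensions of Nonlinear Control Variates and Concomitants of Order Statistics," manuscript.

Hoeffding, W. (1940) "Masstabinvariante Korrelationstheorie," *Schriften des Mathematischen Instituts und des Instituts für Angewandte Mathematik der Universität Berlin* **5**, 179-233.

Lin, Z. and Han, F. (2022) "Limit Theorems of Chatterjee's Rank Correlation," arXiv:2204.08031.

Stigler, S. M. (1969) "Linear Functions of Order Statistics," *Annals of Mathematical Statistics* **40**, 770-788.

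Stigler, S. M. (1974) "Linear Functions of Order Statistics with Smooth Weight Functions," *Annals of Statistics* **2**, 676-693.

Yang, S. S. (1981) "Linear Combination of Concomitants of Order Statistics with Application to Testing and Estimation," *Annals of the Institute of Statistical Mathematics* **33**, 463-470.
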